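# Clustering Items through Bandit Feedback: A Short Proof by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $n$ items, each described by one of two unknown vectors of $d$ features. A learner must find the two groups from noisy queries, each to one feature of one item. Graf, Thuot and Verzelen (2025) proved an instance-dependent bound on the budget of their algorithm `BanditClustering` for this task. We give a short, self-contained proof of their theorem for the same algorithm, and save a factor $\log(dn)$. The main step is an analysis of Sequential Halving that follows the average gap of the best-ranked candidates. It reduces to a telescoping inequality and a union bound.

## 1 Introduction

We consider a pure exploration problem on an $n\times d$ matrix whose rows take two distinct values. The learner queries noisy entries one at a time and has to say which rows are equal, with error probability at most $\delta$. A feature that separates the groups well makes classification cheap, but such a feature may be costly to find. The main theorem of Graf, Thuot and Verzelen [2, Theorem 3.1] shows that `BanditClustering` balances these two costs without knowing the instance.

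The difficult part of that theorem is a guarantee for Sequential Halving on a random subsample of entries. The proof in [2] is an induction on the proportion of good candidates. It counts the candidates above and below moving thresholds, couples both counts with binomial variables, and applies three Chernoff bounds. It also distinguishes cases according to the number of bad candidates and the position of the empirical median. The two steps of the algorithm are then analysed separately, each with a further case distinction on the size of the gap.

Our **main contributions** are the following.

- We prove the halving guarantee (Lemma A.1) from one deterministic inequality: in each round, the average gap of the best-ranked candidates drops by at most twice an average of the largest errors. No moving threshold, coupling or median is needed.
- We treat both steps of the algorithm at once (Proposition B.1). This gives the full theorem, with $\log(dn)^4$ in place of $\log(dn)^5$ and an explicit constant (Theorem 3.1). The only result used without proof is the subGaussian tail bound.

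**Connection to good arm identification.** Sequential Halving is due to Karnin, Koren and Somekh [3]. Adding up a small loss per round goes back to Median Elimination [1]. Zhao, Stephens, Szepesvári and Jun [5] showed that the error exponent of Sequential Halving grows with the number of good arms. The analysis in [2] builds on their work, and Saad, Thuot and Verzelen [4] derive a subsampled guarantee by invoking their theorem. Lemma A.1 is a result of this known type, and our contribution is its proof. Following about $m2^{-l}$ candidates in round $l$, out of $m$ initially good ones, is the schedule already used in [2].

**Connection to multiple arm identification.** Judging a set of arms by its average mean is the aggregate regret criterion of Zhou, Chen and Li [6], who use it to select $K$ arms by elimination. Here the average is only a device of the proof, and the set shrinks until it is the single output of the algorithm.

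**Organization of the manuscript.** Section 2 sets up the model. Section 3 recalls the algorithm and states the theorem, and Section 4 comments on it. Appendices A–C contain the complete proof.

## 2 Problem formulation and notation

Let $M\in\mathbb R^{n\times d}$ be unknown. A query to $(i,j)$ returns a fresh sample from a distribution $\nu_{i,j}$ with mean $M_{i,j}$. The learner queries adaptively, stops after $T$ queries, and outputs labels $\hat g$. We call $T$ the budget.

**Assumption 2.1 (Hidden partition).** For some $\mu^a\neq\mu^b$ in $\mathbb R^d$ and some nonconstant $g\in\{0,1\}^n$ with $g(1)=0$, row $i$ of $M$ is $\mu^a$ if $g(i)=0$ and $\mu^b$ if $g(i)=1$.

**Assumption 2.2 ($1$-subGaussian noise).** If $X\sim\nu_{i,j}$, then $\mathbb E\,e^{u(X-M_{i,j})}\le e^{u^2/2}$ for all real $u$.

Let $\theta$ be the fraction of items in the smaller group. Write $\Delta=\mu^a-\mu^b$, order its coordinates as $|\Delta_{(1)}|\ge\dots\ge|\Delta_{(d)}|$, and set

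$$
s^*\in\operatorname*{argmax}_{s\in[d]}\,s\Delta_{(s)}^2,\qquad
\tilde s=s^*\vee\big(\lceil d/n\rceil\wedge|\{j:\Delta_j\ne0\}|\big).
$$

We write $\psi(h)=\log\log(h^{-2}\vee e^e)$, which is the factor $\log_+\log(1/h^2)\vee1$ of [2].

Let $D_{i,j}=M_{i,j}-M_{1,j}$. The *gap* of the entry $(i,j)$ is $|D_{i,j}|=g(i)|\Delta_j|$. A *comparison of size $t$* at $(i,j)$ draws $t$ samples from $\nu_{i,j}$ and $t$ from $\nu_{1,j}$, and returns the difference $\hat D$ of the sample means. Its *error* is $\hat D-D_{i,j}$.

Consider $q$ comparisons of size $t\ge1$, with errors $\xi_1,\dots,\xi_q$, and signs $\sigma_1,\dots,\sigma_q\in\{\pm1\}$. Suppose the entries and the signs are fixed before the samples are drawn. Given the past, the signed average of the errors is subGaussian with variance proxy $2/(qt)$. Hence

$$
\mathbb P\Big(\frac1q\sum_{a=1}^q\sigma_a\xi_a\ge x\Big)\le e^{-qtx^2/4}\qquad(x\ge0).\tag{1}
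$$

## 3 Algorithms

### 3.1 Introduction to the method

All procedures in this section are those of [2]. The first step finds an item outside the group of item 1. The second step uses that item to find a feature with a large gap, and classifies every item on that feature. Both steps search by Sequential Halving, with a doubling budget.

### 3.2 Warm-up: Sequential Halving

**Algorithm 1: `CompareSequentialHalving`, $\mathrm{CSH}(I,L,B)$.**

1. Form $S_0$ from $2^L$ independent uniform draws in $I\times[d]$, called *candidates*. Repeated draws count as distinct candidates.
2. In round $l=1,\dots,L$, make a comparison of size $\tau_l=\lfloor B/(2^{L-l+2}L)\rfloor$ at each candidate of $S_{l-1}$. Rank the candidates by decreasing *score* $|\hat D|$, and let $S_l$ consist of the first $2^{L-l}$.
3. Return the candidate in $S_L$.

Ties are broken arbitrarily, and a comparison of size zero returns $0$. Each round costs at most $B/L$ queries, so a call costs at most $B$.

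To succeed with probability $1-\delta$, the subsample should contain $m\approx\log(1/\delta)$ good candidates. Estimating every candidate at confidence $1-\delta$ would then put $\log^2(1/\delta)$ in the budget, which is too much. However, an average over $m2^{-l}$ candidates in round $l$ pools about $m\tau_1$ samples, whatever $l$ is. Such averages are accurate with probability $1-e^{-m}$, and Appendix A shows that their accuracy is enough.

### 3.3 The two steps: `CandidateRow` and `ClusterByCandidates`

Both steps take a confidence parameter $\eta$ and run the same loop. It depends on a set of rows $I$ and an integer $w$:

- $\mathrm{CR}(\eta)$ uses $I=[n]$ and $w=1$;
- $\mathrm{CBC}(\eta,i_c)$ uses $I=\{i_c\}$ and $w=n$.

Define

$$
L_I=\Big\lceil\log_2\Big(16|I|d\log\frac{4\log(8|I|d)}{\eta}\Big)\Big\rceil,\qquad
t_k=\Big\lfloor\frac{2^k}{w}\Big\rfloor,\qquad
\rho_k=\sqrt{\frac4{t_k}\log\frac{wk^3}{0.15\,\eta}}.
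$$

**Algorithm 2: CR and CBC.** Go through the *epochs* $k\ge1\vee\lceil\log_2w\rceil$ in increasing order. In epoch $k$, for each $1\le L\le L_I$ with $L2^L\le2^{k+1}$, perform the following *trial* $(k,L)$.

1. Set $(\hat i,\hat j)=\mathrm{CSH}(I,L,2^{k+1})$.
2. Make a comparison of size $t_k$ at $(\hat i,\hat j)$, with result $\hat D$.
3. Decide as follows.
   - In CR, accept $\hat i$ if $|\hat D|>\rho_k$. Once an item is accepted, finish the epoch and return the last accepted item.
   - In CBC, if $|\hat D|\ge3\rho_k$, make a comparison of size $t_k$ at $(i,\hat j)$ for each $i\ge2$, with result $\hat D_i$. Return $\hat g(1)=0$ and $\hat g(i)=\mathbf 1\{|\hat D_i|\ge\rho_k\}$.

These are Algorithms 2 and 3 of [2], written with means instead of sums. The increment of $k$ is missing from the printed pseudocode of CBC. We include it, as the text and the proof in [2] do.

### 3.4 Main algorithm

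**Algorithm 3: `BanditClustering`.** Compute $i_c=\mathrm{CR}(\delta/2)$ and return $\mathrm{CBC}(\delta/2,i_c)$.

Let $\Lambda$ denote $L_{[n]}$ for $\eta=\delta/2$.

**Theorem 3.1.** *Let $\delta\in(0,1/e)$ and $H=H_1+H_2$, where*

$$
H_1=\frac d\theta\Big(\frac1{\|\Delta\|_2^2}+\frac1{s^*}\Big),\qquad
H_2=\min_{s\in[d]}\Big(\frac ds+n\Big)\Big(\frac1{\Delta_{(s)}^2}+1\Big).
$$

*With probability at least $1-\delta$, Algorithm 3 outputs $\hat g=g$ and its budget satisfies*

$$
T\le2^{17}\Lambda^4\log(ed)\,\psi(\Delta_{(\tilde s)})\log(4/\delta)\,H.\tag{2}
$$

*In particular, on this event and for a numerical constant $C$,*

$$
T\le C\,(\log\log(1/\delta)\vee1)^4\log(dn)^4\log(ed)\,\psi(\Delta_{(\tilde s)})\cdot\log(1/\delta)\,H.\tag{3}
$$

Theorem 3.1 of [2] is (3) with $\log(dn)^5\log(d)$ in place of $\log(dn)^4\log(ed)$. It follows for all $d\ge2$, since then $\log(ed)\le3\log d$ and $\log(dn)\ge1$. For $d=1$, the printed factor $\log d$ vanishes and has to be read as a constant. Bound (3) covers this case too.

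## 4 Discussion

**Comparison with the original analysis.** A count of good candidates requires a threshold, and one must then locate the elimination cutoff relative to that threshold. The average of the top scores needs no threshold, since it dominates the average over any set at least as large. This is what removes the case distinctions from the halving argument. We keep from [2] the elementary argument for the correctness of the tests and the bound of $\|\Delta\|_2^2$ through $s^*$. We have not optimized numerical constants.

**Extension to other scores.** The halving argument uses absolute values only through the inequality $\big||\hat D|-|D|\big|\le|\hat D-D|$. It therefore applies unchanged when candidates are valued and ranked by any $1$-Lipschitz function of their true and estimated means.

## A Analysis of Algorithm 1

**Lemma A.1.** *Let $h>0$, and let $p$ be the fraction of entries of $I\times[d]$ with gap at least $h$. If $B\ge2^{11}L^32^L(1+h^{-2})$, then $\mathrm{CSH}(I,L,B)$ returns an entry with gap at least $h/2$, except with probability at most $\exp(-p2^{L-1})$.*

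*Proof.* Condition on $S_0$. Let $A_0$ be the set of candidates with gap at least $h$, and let $m=|A_0|$. We show that the conditional probability of failure is at most $e^{-m}$. This suffices, because $m$ is binomial and

$$
\mathbb E\,e^{-m}=\big(1-p(1-e^{-1})\big)^{2^L}\le\exp(-p2^{L-1}).
$$

We may assume $m\ge1$.

**Telescoping.** Let $A_l$ consist of the first $q_l=\lceil m2^{-l}\rceil$ candidates in the ranking of round $l$. Since $m\le2^L$, we have $A_l\subseteq S_l$, and $A_L$ consists of the output alone. For a set $A$ of candidates, write $v(A)$ for its average gap and $\hat v_l(A)$ for its average score in round $l$. Let $E_l$ be the average of the $q_l$ largest absolute errors in round $l$.

The average of the $q$ largest terms of a family is at least the average of any $q$ or more of its terms. Both $A_l$ and $A_{l-1}$ are subsets of $S_{l-1}$ with at least $q_l$ elements. So $|\hat v_l-v|\le E_l$ on both sets, and $\hat v_l(A_l)\ge\hat v_l(A_{l-1})$. Thus

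$$
v(A_l)\ \ge\ \hat v_l(A_l)-E_l\ \ge\ \hat v_l(A_{l-1})-E_l\ \ge\ v(A_{l-1})-2E_l .
$$

Summing over $l$, the gap of the output satisfies

$$
v(A_L)\ge h-2\sum_{l=1}^LE_l.\tag{4}
$$

**Union bound.** The quantity $E_l$ is the maximum of the signed average in (1) over all choices of $q_l$ distinct candidates of $S_{l-1}$ and $q_l$ signs. There are at most $(2|S_{l-1}|)^{q_l}=2^{(L-l+2)q_l}$ choices. Put $x_l=2\sqrt{(2^l+L+2)/\tau_l}$. Applying (1) conditionally on the earlier rounds gives

$$
\mathbb P(E_l\ge x_l)\le\big(2^{L-l+2}e^{-2^l-L-2}\big)^{q_l}\le\big(2^{-l}e^{-2^l}\big)^{q_l}\le2^{-l}e^{-m}.
$$

Hence $E_l<x_l$ for all $l$, except with probability at most $e^{-m}$.

Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, the assumption on $B$ gives $\tau_l\ge2^{l+8}L^2/h^2$. By Cauchy–Schwarz,

$$
\Big(\sum_{l=1}^Lx_l\Big)^2\le L\sum_{l=1}^Lx_l^2\le\frac{h^2}{64L}\sum_{l=1}^L\Big(1+\frac{L+2}{2^l}\Big)\le\frac{h^2(2L+2)}{64L}\le\frac{h^2}{16}.
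$$

When $E_l<x_l$ for all $l$, inequality (4) therefore yields $v(A_L)\ge h/2$. ∎

## B Analysis of Algorithm 2

Fix $\delta\in(0,1/e)$, $\eta=\delta/2$ and $\lambda=\log(2/\eta)$. We call the output of CR *correct* if it has label $1$, and the output of CBC *correct* if it equals $g$.

**Proposition B.1.** *Consider either CR or CBC, with its parameters $I$ and $w$. Let $h>0$, and suppose that the fraction $p$ of entries of $I\times[d]$ with gap at least $h$ is positive. Set*

$$
R=2^{12}\Lambda^3\lambda\,\psi(h)\,(1/p+w)(1+h^{-2}).
$$

*With probability at least $1-\eta$, the procedure returns a correct output after at most $16\Lambda R$ queries.*

*Proof.* **Correctness.** Call the comparisons made outside CSH *tests*. A trial has at most $w$ tests. Epoch $k$ has at most $k$ trials, since $L2^L\le2^{k+1}$ forces $L\le k$. Let $\mathcal E$ be the event that, for every $k$, each test performed in epoch $k$ has absolute error less than $\rho_k$. By (1) with $q=1$,

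$$
\mathbb P(\mathcal E^c)\le\sum_{k\ge1}kw\,\frac{0.3\,\eta}{wk^3}=\frac{\pi^2}{20}\,\eta<\frac\eta2 .
$$

On $\mathcal E$, CR accepts only when the tested gap is nonzero, so any output is correct. Likewise, CBC classifies only when $|\Delta_{\hat j}|>2\rho_k$. In that case $|\hat D_i|<\rho_k$ if $g(i)=0$ and $|\hat D_i|>\rho_k$ if $g(i)=1$, so $\hat g=g$.

**Termination.** Let $K=\lceil\log_2R\rceil$ and $L=\lceil\log_2(2\lambda/p)\rceil$. Since $1/p\le|I|d$, we have $1\le L\le L_I\le\Lambda$. Since $2^L\le4\lambda/p$, we have

$$
2^{K+1}\ge2R\ge2^{11}L^32^L(1+h^{-2}).
$$

Also $2^K\ge w$. So trial $(K,L)$ is performed unless the procedure has already stopped. By Lemma A.1, the probability that it is performed and selects a gap smaller than $h/2$ is at most $e^{-\lambda}=\eta/2$.

We next check that $\rho_K\le h/8$. Write $\psi=\psi(h)\ge1$. By definition $2^\Lambda\ge16nd\lambda$, so $\Lambda\ge7$ and $\lambda(1/p+w)\le2^\Lambda$. Both $2^{13}$ and $\Lambda^3$ are at most $4^\Lambda$, and $h^{-2}\le\exp(e^\psi)$. Therefore

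$$
2^K\le2R\le2^{5\Lambda}\cdot2\psi\exp(e^\psi)\le2^{5\Lambda+3e^\psi},
$$

so $K\le8\Lambda e^\psi\le e^{\Lambda+\psi}$. It follows that

$$
\log\frac{wK^3}{0.15\,\eta}=\log\frac w{0.3}+\lambda+3\log K\le4\Lambda+\lambda+3\psi\le8\Lambda\lambda\psi .
$$

As $t_K\ge R/(2w)\ge2^{11}\Lambda\lambda\psi/h^2$, we obtain $\rho_K^2\le h^2/64$.

On $\mathcal E$, a gap of at least $h/2$ in trial $(K,L)$ thus gives $|\hat D|>3\rho_K$, which triggers either stopping rule. Altogether, with probability at least $1-\eta$, the procedure returns a correct output by the end of epoch $K$.

**Bounding the budget.** Epoch $k$ has at most $\Lambda$ trials, each costing at most $2^{k+1}+2wt_k\le2^{k+2}$ queries. The epochs up to $K$ cost at most $\Lambda2^{K+3}\le16\Lambda R$. ∎

## C Proof of Theorem 3.1

We apply Proposition B.1 to each step.

**First step.** Take $h=|\Delta_{(s^*)}|$, so that $p\ge\theta s^*/d$. Summing $\Delta_{(s)}^2\le s^*h^2/s$ over $s\in[d]$ gives $\|\Delta\|_2^2\le s^*h^2\log(ed)$. Hence

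$$
(1/p+1)(1+h^{-2})\le\frac{2d}{\theta}\Big(\frac1{s^*}+\frac1{s^*h^2}\Big)\le2\log(ed)\,H_1 .
$$

**Second step.** Condition on a run of CR with a correct output. Let $s_0$ attain the minimum in $H_2$, so that $\Delta_{(s_0)}\ne0$. Take $s=s_0\wedge\lceil d/n\rceil$ and $h=|\Delta_{(s)}|$. Then $1/p\le d/s\le(d/s_0)\vee n$ and $h\ge|\Delta_{(s_0)}|$, so

$$
(1/p+n)(1+h^{-2})\le2H_2 .
$$

**Conclusion.** Both $s^*$ and $s$ are at most $\tilde s$, so $\psi(h)\le\psi(\Delta_{(\tilde s)})$ in both steps. Each application of Proposition B.1 fails with probability at most $\delta/2$. Adding the two budgets gives (2).

Finally, $\log(4/\delta)\le3\log(1/\delta)$. Since $nd\ge2$, there is a numerical constant $C'$ such that

$$
\Lambda\le5+\log_2(nd)+\log_2\log\frac{8\log(8nd)}{\delta}\le C'\log(nd)\,(\log\log(1/\delta)\vee1).
$$

This gives (3). ∎
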